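# The direction of the sweep in perfect simulation by sandwiching

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a repulsive Markov random field is simulated with a cyclic Gibbs sampler, coupling from the past moves a pair of upper and lower chains through the sites in the given order. The Møller–Schladitz extension of Fill's algorithm moves them in the reverse order. We show that this can make an exponential difference. For the hard-core model with any fixed activity we construct graphs with $n$ sites, bounded degree and three coding sets, on which the Gibbs sampler mixes in $O(\log n)$ sweeps in both directions. Yet one of the two perfect samplers needs $O(\log n)$ sweeps and the other $e^{\Omega(n)}$, and reversing the cycle exchanges their roles. The degree bound depends on the activity and is very large. On bipartite graphs, reversal changes the mean coalescence time for the hard-core model by a factor of at most $O(n)$.

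*Keywords:* COUPLING FROM THE PAST, FILL'S ALGORITHM, BOUNDING CHAINS, CODING SETS, GIBBS SAMPLER, HARD-CORE MODEL, SCAN ORDER, TIME REVERSAL

## 1 Introduction

The coupling from the past (CFTP) algorithm of Propp and Wilson (1996) was adapted to repulsive models by Kendall (1998), Häggström and Nelander (1998) and Møller (1999). All paths of the Gibbs sampler are enclosed between a lower and an upper chain, each of which is updated from the state of the other. Møller and Schladitz (1998) combined this sandwich with the rejection algorithm of Fill (1998). In their experiments the resulting algorithm and CFTP needed about the same number of loops.

With cyclic updating, however, the two algorithms do not use the same sandwich. Fill's algorithm tests for coalescence along the time reversed path, so its sandwich visits the sites in the opposite order. If two coding sets are updated alternately, the opposite cycle is the same cycle. With three coding sets it is not. Does the direction matter?

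For the Gibbs sampler itself it matters little, since the two transition matrices are adjoint. Even a general change of the scan has only a polynomial effect on the spectral gap, see Gaitonde and Mossel (2024); He *et al.* (2016) give examples with polynomially different mixing times. It is also known that a bounding process may fail for a well-behaved chain, see Bušić *et al.* (2013) and the experiments of Péron and Budzynski (2026). The closest earlier result is that of Dobrow and Fill (2003). For the move-to-front chain they make the algorithm of Fill *et al.* (2000) exponentially faster than CFTP by choosing its initial state well. We know of no earlier example in which reversing a Gibbs sweep changes the order of magnitude of the coalescence time from polynomial to exponential.

We give such examples for the hard-core model with any activity, in particular for uniformly distributed independent sets. The graphs have bounded, though very large, degree and three coding sets. The initial state of Fill's algorithm is always the empty configuration, and the exponential gap between the two algorithms occurs in both directions.

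Section 2 describes the algorithms, treats bipartite graphs and states the main result. Section 3 computes a small effect of the direction on four sites, and Section 4 builds a graph which amplifies it. The fast and the slow direction are analysed in Sections 5 and 6. Section 7 discusses consequences and limitations.

## 2 Sandwiching in two directions

Let $G$ be a graph on a set $I$ of $n$ sites. We identify subsets of $I$ with their indicator vectors and write $\hat 0$ for the empty set. The hard-core model with activity $\lambda>0$ is the distribution $\pi(x)\propto\lambda^{|x|}$ on the independent sets of $G$. By a coding set we mean a set of pairwise non-adjacent sites. Put $p=\lambda/(1+\lambda)$ and $\bar p=1-p$.

Each update of a site $i$ uses a new *coin* $\omega_i$, which is *open* ($\omega_i=1$) with probability $p$ and *closed* otherwise. A *sandwich* is a pair $L\subseteq U$, with no edge between $L$ and $U$, updated by

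$$
L_i\leftarrow\omega_i\prod_{j\sim i}(1-U_j),\qquad U_i\leftarrow\omega_i\prod_{j\sim i}(1-L_j). \tag{1}
$$

This rule preserves both conditions. A path of the Gibbs sampler is a sandwich with $L=U$. Nested sandwiches driven by the same coins remain nested, so the *full* sandwich, started in $(\hat0,I)$, contains all others. Note also that a site in $L$, or in $U$, stays there until its coin is closed.

A *sweep* updates all sites in a fixed order. Let $P$ and $\widetilde P$ be the transition matrices of a Gibbs sweep in this order and in the reverse order, so that $\pi(x)P(x,y)=\pi(y)\widetilde P(y,x)$. Let $\tau$ and $\tilde\tau$ be the corresponding numbers of sweeps until $L=U$ in the full sandwich. By nesting, their tail probabilities are submultiplicative.

Both algorithms below start with $N=1$.

**Algorithm C (CFTP).** Run the full sandwich from time $-N$ to time $0$. If $L=U$, return this state. Otherwise double $N$ and repeat, keeping the coins already used.

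In distribution, the total number of sweeps lies between $\tau$ and $4\tau$.

**Algorithm F (Fill's algorithm with sandwiching).**

1. Starting in $X_0=\hat0$, generate $X_1,\dots,X_N$ by Gibbs sweeps.
2. Put $\tilde\omega_{t,i}=X_{t-1,i}$ if $i$ had no occupied neighbour at its update in sweep $t$. Otherwise let $\tilde\omega_{t,i}$ be a new independent coin.
3. Run the full sandwich in the reverse order, with the coins $\tilde\omega_N,\dots,\tilde\omega_1$.
4. If it ends with $U=\hat0$, return $X_N$. Otherwise double $N$ and repeat with new coins.

Step 2 draws the coins from their conditional distribution, given that they drive the reversed Gibbs sampler along $X_N,\dots,X_0$. If $X_0$ were drawn from $\pi$, they would therefore be i.i.d. Since acceptance forces $X_0=\hat 0$, the acceptance probability is

$$
\alpha_N=\Pr(\widetilde U_N=\hat0)/\pi(\hat0), \tag{2}
$$

where $(\widetilde L,\widetilde U)$ is the full reversed sandwich with i.i.d. coins. By nesting, $\alpha_N$ is non-decreasing in $N$.

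**Remark 1.** This is Algorithm 3 of Møller and Schladitz (1998), except that their first backward sweep sets $L=\hat0$ and lets $U$ consist of the open sites. Their acceptance probability lies between $\alpha_{N-1}$ and $\alpha_N$, so all our results apply to it.

Write $\|\cdot\|$ for total variation distance and $\pi_{\min}=\min_x\pi(x)$. The following comparisons use standard arguments, cf. Propp and Wilson (1996) and Fill (1998).

**Proposition 1.** *(a) For any graph and order,*
$$\alpha_{s+t}\ge \Pr(\tilde\tau\le s)-\|P^t(\hat0,\cdot)-\pi\|.$$
*(b) If $G$ is bipartite, then for any order $E\tilde\tau\le Kn\,E\tau$, where $K$ depends only on $\lambda$.*

PROOF: (a) Let $\mu(x)=\Pr(\widetilde L_s=\widetilde U_s=x)$. The sandwich contains a stationary path, so $\mu\le\pi$. By (2),
$$
\alpha_{s+t}\ge\sum_x\mu(x)\frac{\widetilde P^t(x,\hat0)}{\pi(\hat0)}=\sum_x\frac{\mu(x)}{\pi(x)}P^t(\hat0,x)\ge\sum_x\mu(x)-\|P^t(\hat0,\cdot)-\pi\|.
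$$

(b) Let $\eta=\Pr(\tau>t)/\pi_{\min}$. Then $P^t(x,y)\ge(1-\eta)\pi(y)$ for all $x,y$, and the same inequality follows for $\widetilde P^t$. Hence any two rows of $\widetilde P^t$ are within distance $\eta$. If $A,B$ are the two parts of $G$, then $(\widetilde U_A,\widetilde L_B)$ and $(\widetilde L_A,\widetilde U_B)$ are Gibbs paths. Thus $E(\widetilde U_{t,i}-\widetilde L_{t,i})\le\eta$ for each $i$, and $\Pr(\tilde\tau>t)\le n\eta$. Now use submultiplicativity and $\pi_{\min}\ge\min(p,\bar p)^n$. ∎

Our main result shows that (b) fails as soon as there are three coding sets. In the order $ABC$, a sweep updates all of $A$, then all of $B$, then all of $C$.

**Theorem 1.** *For every $\lambda>0$ there are constants $\Delta,K,\kappa>0$ and graphs with arbitrarily large $n$, of maximum degree at most $\Delta$ and partitioned into coding sets $A,B,C$, with the following properties.*

*(a) In both orders $ABC$ and $CBA$, we have $\|P^t(x,\cdot)-\pi\|\le Kne^{-\kappa t}$ for all $x$ and $t$.*

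*(b) In the order $CBA$, Algorithm C needs at most $K\log n$ sweeps on average, while Algorithm F stops within $e^{\kappa n}$ sweeps with probability at most $e^{-\kappa n}$.*

*(c) In the order $ABC$, statement (b) holds with the two algorithms exchanged.*

*The lower bounds remain true if doubling is replaced by any other sequence of run lengths.*

## 3 A model with four sites

A *gadget* consists of a triangle $a,b,c$ and a site $d$ joined to $b$. The sites $a$ and $d$ are its *ports*, and will both be joined to the same set of outside sites. A *round* updates the ports and then $b$ and $c$, in one of the two possible orders.

The gadget is *free* if none of the outside sites is in $U$. It is *fed* if none of them is in $L$ but at least one is in $U$. In a fed gadget the ports never enter $L$, and otherwise (1) applies as if the outside sites were absent.

A round in which all four coins are closed is a *reset*: it empties the gadget. Hence a gadget which is always free, or always fed, has a unique stationary version. Consider the stationary probability that the ports are *empty*, meaning that both are outside $U$. Denote it by

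- $q_-$ for the fed gadget in the order (ports, $b$, $c$);
- $q_+$ for the fed gadget in the order (ports, $c$, $b$);
- $q_0$ for the free gadget.

The stationary free gadget is a Gibbs sampler, so $q_0$ does not depend on the order.

**Lemma 1.** *For every $\lambda>0$ we have $0<q_-<q_+\le q_0<1$.*

PROOF: Nesting gives $q_+\le q_0$, and the outer inequalities are clear. In the fed gadget let $\ell_b,\ell_c$ and $\ell_0$ be the probabilities that $b$, $c$ or neither is in $L$ at the end of a round. In these three cases the ports are empty in the next round with probability $1$, $\bar p$ and $\bar p^2$. So

$$
q=1-p\,\ell_c-(1-\bar p^2)\,\ell_0. \tag{3}
$$

Take the order (ports, $b$, $c$). If $b$ is not in $L$, it enters $L$ exactly when its coin is open and the latest coins of $c,a,d$ are closed. For $c$ to enter $L$ we need an open coin at $c$ and a closed coin at $b$. We also need a closed coin at $a$, unless $b$ was in $L$. Therefore
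$$
\ell_b=p\{\ell_b+\bar p^3(1-\ell_b)\},\qquad \ell_c=p\{\ell_c+\bar p\,\ell_b+\bar p^2\ell_0\}.
$$
In the order (ports, $c$, $b$) the same reasoning gives
$$
\ell_c=p\{\ell_c+\bar p^2(1-\ell_c)\},\qquad \ell_b=p\{\ell_b+\bar p^2\ell_c+\bar p^3\ell_0\}.
$$
Put $g=p\bar p$ and $h=p\bar p^2$. Both systems give $\ell_0=(1-g)/(1+h)$. The first gives $\ell_c=g/(1+h)$ and the second $\ell_c=g/(1+g)$. Since $h<g$, (3) yields $q_-<q_+$. ∎

For $\lambda=1$ the values are $q_-=7/18$, $q_+=2/5$ and $q_0=3/7$.

## 4 Amplifying the difference

Let $H$ be a simple $m$-regular graph on $\nu$ vertices. Replace each vertex $z$ by a *hub* of $k$ pairwise non-adjacent sites. Replace each edge $e$ by a gadget, and join both its ports to all sites of the two hubs at the ends of $e$. This defines $G$. It has $n=(k+2m)\nu$ sites and maximum degree at most $\max(2m,2k+2)$.

Let $A$ consist of the ports, $B$ of the sites $b$, and $C$ of the sites $c$ and the hub sites. A round now begins with $A$ and is either $ABC$ or $ACB$. A run of sweeps $CBA$ is a run of rounds $ACB$, apart from its first and last updates. Distances and neighbours of hubs refer to $H$.

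Write $L_z$, $U_z$ and $X_z$ for the maxima over the sites of the hub $z$. The hub *closes* in a round if all its coins are closed, which has probability $\varepsilon=\bar p^{\,k}$. It acts as a single site with this closing probability. In particular, $L_z=1$ persists until $z$ closes, and so does $U_z=1$.

The idea is as follows. A hub enters $L$ only when the ports of all its $m$ gadgets are empty. If they are fed, this happens at rate about $q_\pm^m$. We choose $\varepsilon$ between $q_-^m$ and $q_+^m$. In one direction hubs then enter $L$ much faster than they leave it, and in the other direction much more slowly.

**Choice of parameters.** Fix numbers $q_-<s_1<\dots<s_5<q_+$. For an integer $R$, the *window* of round $t$ is $W_t=\{t-R+1,\dots,t\}$. We define two events, each depending only on the coins of the gadget $e$ in $W_t$.

- $F_{e,t}$: there is a reset in $W_t\setminus\{t\}$, and the gadget run from that reset has empty ports in round $t$. Here the gadget is run as fed in the order $ACB$, and as free in the order $ABC$.
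- $V_{e,t}$, used only in the order $ABC$: there is no such reset, or the gadget run as fed from that reset has empty ports in round $t$.

By Lemma 1 we can fix $R$ so that $\Pr(F_{e,t})\ge s_5$ and $\Pr(V_{e,t})<s_1$. Next fix $\delta\in(0,p\bar p)$ so small that, for all large $m$,

$$
\Pr\bigl(V_{e,t}\text{ holds for at least }(1-2\delta)m\text{ of }m\text{ given gadgets}\bigr)\le s_1^m. \tag{4}
$$

Fix an integer $r$ with $(s_3/s_4)^r<s_2$, and put
$$
k=\lceil m\log s_3/\log\bar p\rceil,\qquad T_1=\lceil s_4^{-m}\rceil,\qquad T_2=\lceil s_2^{-m}\rceil .
$$
Then $\bar p\,s_3^m\le\varepsilon\le s_3^m$, and

$$
s_5^{-m}\ll T_1\ll 1/\varepsilon\ll T_2\ll s_1^{-m}, \tag{5}
$$

where each ratio grows exponentially in $m$. We call a probability *negligible* if it decays exponentially in $m$, uniformly in $H$. We take $m$ to be a fixed even number, large enough for the estimates below, and let $\nu\to\infty$. The letters $K$ and $\kappa$ denote positive constants which may depend on $m$ but not on $\nu$, and which may change from line to line.

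By Friedman (2008), for all large $\nu$ we can choose $H$ so that its non-trivial eigenvalues have modulus at most $2\sqrt{m-1}+1\le\delta m/4$. For a set $S$ of hubs, let $D(S)$ be the set of hubs with at least $\delta m$ neighbours in $S$. If $f(z)$ is the fraction of the neighbours of $z$ which lie in $S$, then $\sum_z(f(z)-|S|/\nu)^2\le\delta^2|S|/16$. Hence

$$
|S|\le\delta\nu/2\quad\Longrightarrow\quad|D(S)|\le|S|/4. \tag{6}
$$

Call the hub $z$ *flushed* in round $t$ if $F_{e,t}$ holds for all edges $e$ at $z$, and neither $z$ nor any of its neighbours closes during $W_t$.

**Lemma 2.** *Let $z$ be flushed in round $t$, and consider any sandwich running throughout $W_t$. After round $t$ we have $L_z=1$ in the order $ACB$, and $U_z=1$ in the order $ABC$. In particular, $X_z=1$ for every Gibbs path in either order.*

PROOF: In the order $ACB$, the state of a gadget after the reset is nested in that of the fed gadget, whatever the hubs do. So all ports at $z$ are empty in round $t$, and $L_z=1$.

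In the order $ABC$, consider an edge $e=zz'$. If $U_z$ or $U_{z'}$ equals $1$ after some round of $W_t\setminus\{t\}$, it still does so after round $t-1$. Then the ports of $e$ are outside $L$ in round $t$. Otherwise the gadget has been free since the reset, and its ports are empty by $F_{e,t}$. So no port at $z$ is in $L$, and $U_z=1$. ∎

## 5 The fast direction

In the order $CBA$ (rounds $ACB$), call a site *undecided* if $L_i\ne U_i$ in the full sandwich. In the order $ABC$, call it undecided if, for the given coins, its value in the Gibbs sampler depends on the initial state. The proof below is a disagreement percolation argument of the kind used by Häggström and Steif (2000).

**Proposition 2.** *In either order, a given site is undecided after $t$ sweeps with probability at most $Ke^{-\kappa t}$.*

PROOF: Divide the rounds into periods of length $T_1$. For $j\ge2$ call $(z,j)$ *calm* if the following hold:

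- neither $z$ nor any of its neighbours closes in the periods $j-1$ and $j$;
- for some window $W_t$ inside period $j-1$, the events $F_{e,t}$ hold for all $e$ at $z$;
- every gadget at $z$ has a reset in period $j$.

The probability $\beta$ that $(z,j)$ is not calm satisfies
$$
\beta\le2(m+1)T_1\varepsilon+(1-s_5^m)^{\lfloor T_1/R\rfloor}+m(1-\bar p^4)^{T_1},
$$
which is negligible by (5).

Call a hub undecided if one of its sites, or a site of one of its gadgets, is undecided. Suppose that $(z,j)$ is calm. By Lemma 2, from the end of period $j-1$ to the end of period $j$ we have $L_z=1$ (order $ACB$), or $X_z=1$ for all Gibbs paths (order $ABC$). The ports at $z$ are then blocked. The hub sites equal their coins, and each gadget is determined by its coins after the reset. So $z$ is decided at the end of period $j$.

Now let $z$ be undecided at the end of period $j$. Consider its connected component among the hubs which are not calm in period $j$, together with their gadgets. All hubs bordering this region are occupied throughout the period. So the region evolves from its own initial state and its own coins, and it must contain a hub which is undecided at the end of period $j-1$. Iterating, we obtain a path of non-calm points in $H\times\mathbb Z$ from $(z,j)$ down to level $2$.

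Measure distance in $H\times\mathbb Z$ by the maximum of the two coordinate distances. Put $w_0=(z,j)$, and let $w_{i+1}$ be the point following the last point of the path within distance $2$ of $w_i$. This defines $w_1,\dots,w_l$ with $l=\lceil(j-4)/3\rceil$. Consecutive points are at distance $3$, and all are at mutual distance at least $3$, so their calmness depends on disjoint sets of coins. There are at most $(7m^4)^l$ such sequences. Hence $z$ is undecided with probability at most $(7m^4\beta)^l\le2^{-l}$.

For general $t$, discard enough initial updates that the last period ends with the last complete round. This can only enlarge the undecided set. In the order $CBA$ one further update of $A$ follows, which costs a constant factor because the degrees are bounded. ∎

Summing over the sites proves part (a) of Theorem 1. It also shows that $\Pr(\tau>t)\le Kne^{-\kappa t}$ in the order $CBA$, which gives the bound for Algorithm C in (b).

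If Algorithm F is run in the order $ABC$, its sandwich has the order $CBA$. Proposition 1(a) and part (a) of the theorem then give $1-\alpha_N\le Kne^{-\kappa N}$. This proves the bound for Algorithm F in (c).

## 6 The slow direction

In this section the sandwich has the order $ABC$, so rounds and sweeps coincide. Divide the rounds $1,2,\dots$ into *blocks* of length $T_2$. An *extended* block also includes the $2T_1$ preceding rounds; for the first block we supply additional coins. A hub $z$ is *sound* in a block if the following hold.

- (S1) In any $T_1$ consecutive rounds of the extended block, the hubs within distance $2$ of $z$ close at most $r$ times in total.
- (S2) For each neighbour $z'$ of $z$, any $\lfloor T_1/(2r+2)\rfloor$ consecutive rounds of the extended block contain a window $W_t$ such that $F_{e,t}$ holds for all $e$ at $z'$.
- (S3) In each round $t$ of the block, $V_{e,t}$ holds for fewer than $(1-2\delta)m$ edges at $z$.
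- (S4) The hub $z$ closes in some round $s$ in the first half of the block, with the following property. For each $t\in\{s+1,\dots,s+R\}$, at least $\delta m$ gadgets at $z$ have $b$ closed in round $t-1$ and $d$ open in round $t$.

For i.i.d. coins the four failure probabilities are at most
$$
3T_2\{(m^2+1)T_1\varepsilon\}^{r+1},\qquad 3mT_2(1-s_5^m)^{\lfloor T_1/((2r+2)R)\rfloor},\qquad T_2s_1^m,
$$
$$
(1-\varepsilon)^{\lfloor T_2/2\rfloor}+R\,\Pr\{\mathrm{Bin}(m,p\bar p)<\delta m\}.
$$
All are negligible, by (4), (5) and the choices of $r$ and $\delta$.

The number of unsound hubs in a block is a function of $O(n)$ coins, each of which affects a bounded number of hubs. For large $m$ its mean is at most $\delta\nu/64$. The bounded differences inequality (McDiarmid, 1989) therefore gives

$$
\Pr(\text{more than }\delta\nu/32\text{ hubs are unsound in a given block})\le e^{-\kappa n}. \tag{7}
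$$

The next lemma is deterministic, which will allow us to apply it to the dependent coins of Algorithm F.

**Lemma 3.** *Suppose that at most $\delta\nu/16$ hubs are unsound in each of the first $j\ge2$ blocks. Let $X$ be any Gibbs path and $(L,U)$ the full sandwich, driven by these coins. Then at the end of block $j$ at least $\nu/2$ hubs have $X_z=1$ and $L_z=0$.*

PROOF: Replace the full sandwich by the one obtained by first running the $2T_1$ additional rounds with all hubs held at $L_z=0$, $U_z=1$. This can only enlarge $L$. Lemma 2 remains valid for this sandwich.

*Step 1: few neighbours of a sound hub are outside $U$.* Let $z$ be sound, $z'$ a neighbour of $z$, and $u$ a round of the block or one of the $R$ preceding rounds. By (S1), the $T_1$ rounds ending with $u$ contain $\lfloor T_1/(2r+2)\rfloor$ consecutive rounds with no closing within distance $2$ of $z$. By (S2), $z'$ is flushed in one of them. So $U_{z'}=1$ after round $u$, unless $z'$ closes in the $T_1$ rounds ending with $u$.

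Consequently, for each round $t$ of the block, all but $2r\le\delta m$ neighbours of $z$ have $U_{z'}=1$ after every round of $W_t$. In block $j$ the same argument applies to $X$. Counting edges, the number of hubs with $X_z=0$ at the end of that block is at most $2r\nu/m+\delta\nu/16\le\nu/4$.

*Step 2: a sound hub does not enter $L$ on its own.* Let $z$ be sound and $t$ a round of the block. Suppose that $L_z=0$ after every round of $W_t\setminus\{t\}$, and that fewer than $\delta m$ neighbours of $z$ are in $L$ after any of these rounds. We claim that $L_z=0$ after round $t$.

By Step 1, at least $(1-2\delta)m$ gadgets at $z$ are fed in all rounds of $W_t$ after the first. If $L_z=1$ after round $t$, their ports are empty, so $V_{e,t}$ holds for each of them. This contradicts (S3).

*Step 3: induction over blocks.* Let $\Lambda$ be the set of hubs which are in $L$ after one of the $R$ rounds preceding the block. We show by induction that $|\Lambda|\le3\delta\nu/16$. For the first block $\Lambda$ is empty.

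Start with $\Lambda$ and the unsound hubs, at most $\delta\nu/4$ hubs in all. Repeatedly add any hub with at least $\delta m$ neighbours in the current set, and call the final set $S$. Then $|S|\le\delta\nu/2$. Otherwise, at the moment when the set had size $\lfloor\delta\nu/2\rfloor$, more than a quarter of its members would have been added by this rule, contrary to (6).

No hub outside $S$ is in $L$ during the block, because the first such hub would contradict Step 2.

Now let $z$ be a sound hub outside $D(S)$. In the round $s$ of (S4) it closes, so $L_z=0$. In each of the next $R$ rounds, one of the gadgets provided by (S4) has its other hub outside $S$. Its port $d$ is then in $U$, which keeps $L_z=0$. From there on, Step 2 keeps $L_z=0$ until the end of the block.

Thus the next set $\Lambda$ consists of unsound hubs and members of $D(S)$. By (6) its size is at most $\delta\nu/16+\delta\nu/8$. This completes the induction. In particular, at most $\nu/4$ hubs are in $L$ at the end of block $j$, and Step 1 gives the assertion. ∎

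By (7) and Lemma 3, in the order $ABC$ we have $\Pr(\tau\le t)\le K(t+1)e^{-\kappa n}$. This proves the lower bound for Algorithm C in Theorem 1(c).

The lower bound for Algorithm F does not follow from this and (2), since $\pi(\hat0)$ is itself exponentially small. We must exclude the possibility that conditioning on the end state $\hat0$ forces coalescence.

**Proposition 3.** *If Algorithm F is run in the order $CBA$, then $\alpha_N\le KNe^{-\kappa n}$ for all $N\geq 1$.*

PROOF: Let $T_3$ be a constant, chosen below. Since $\alpha_N$ is non-decreasing, we may assume that $N=T_3+jT_2$ with $j\ge2$. Continue the forward run for $2T_1$ further sweeps, to supply the additional coins. The first $j$ blocks of the backward run use only coins $\tilde\omega_t$ with $t>T_3$.

*Step 1: comparison with a stationary run.* Let $X^*$ be a forward path started from $\pi$. Use the same forward coins as for $X$, and the same new coins in step 2 of the algorithm. The resulting coins $\tilde\omega^*$ are i.i.d. Moreover, $\tilde\omega_{t,i}=\tilde\omega^*_{t,i}$ unless $X$ and $X^*$ differ at $i$ or a neighbour of $i$, at time $t-1$ or $t$.

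For $t\ge T_3$, the set where $X_t$ and $X_t^*$ differ is contained in the undecided set of the full forward sandwich started at time $t-T_3$. The forward order is the fast one. So, given $\eta>0$, Proposition 2 lets us choose $T_3$ such that this set has mean size at most $\eta n$. In one sweep a coin has influence over at most three steps in $G$. By bounded differences, the size therefore exceeds $2\eta n$ with probability at most $e^{-\kappa n}$.

An extended block has bounded length, and each coin affects the soundness of a bounded number of hubs. So we can choose $\eta$ such that these discrepancies change the soundness of at most $\delta\nu/32$ hubs per block. Combine this with (7) for $\tilde\omega^*$, and apply Lemma 3 to the reversed path of $X$. Outside an event of probability $KNe^{-\kappa n}$, when the backward run reaches time $T_3$ there are at least $\nu/2$ hubs with $X_z=1$ and $L_z=0$.

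*Step 2: the last $T_3$ sweeps.* Condition on $(X_t)_{t\ge T_3}$ and $(\tilde\omega_t)_{t>T_3}$, and suppose that there are $\nu/2$ such hubs. In each of them choose a site $y$ occupied in $X_{T_3}$. Its latest backward coin was open, yet $y\notin L$. As $C$ is updated last in a backward sweep, some port $v(y)$ adjacent to $y$ is in $U$. Retain $\kappa n$ of the sites $y$, at mutual distance at least $5$ in $G$.

The path $X_0,\dots,X_{T_3}$ is now a Gibbs path conditioned on its two ends. Condition also on its values outside the closed neighbourhoods of the retained sites. The probability of a path is a product of factors, each involving one site and its neighbours. Hence the restrictions of the path to these neighbourhoods are conditionally independent.

Consider the local path in which $y$ is occupied at the times $1,\dots,T_3$ and its neighbours are always empty. It agrees with both ends. It is possible whatever the values outside, since all intermediate configurations remain independent sets. There are boundedly many local paths and relevant factors, and each non-zero factor lies between $\min(p,\bar p)$ and $1$. So this local path has conditional probability at least $\kappa$.

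A forward sweep updates $C$ before $A$. On this local path, $v(y)$ is therefore blocked at each of its first $T_3$ updates, and its backward coins are new independent coins. With probability $p^{T_3}$ they are all open. In that case $v(y)$ stays in $U$ to the end, and the run is rejected.

These events are conditionally independent for the retained sites. So the conditional probability of acceptance is at most $e^{-\kappa n}$. ∎

For any sequence of run lengths with sum at most $M$, the probability that some run is accepted is at most $KMe^{-\kappa n}$. After decreasing $\kappa$, this gives the lower bound in (b) and completes the proof of Theorem 1.

## 7 Discussion

With cyclic updating, Proposition 1(a) and Theorem 1 show that the natural benchmark for Algorithm F is CFTP in the *reverse* order. Comparing the two algorithms for the same Gibbs sampler can give either answer, by an exponential margin.

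Every accepted run of Algorithm F has the distribution $\pi$, so one may try both directions for each $N$ without introducing bias. This does not always help. Take the disjoint union of $G$ and a copy of $G$ in which the labels $A$ and $C$ are exchanged. Both algorithms are then exponentially slow in both directions, although each becomes fast if the order is reversed on a suitable one of the two components.

Our examples are far from practical size. The degree $m$ is very large, and the constants in the $O(\log n)$ bounds are exponential in $m$. The activity is also far above the tree uniqueness threshold for the maximum degree of $G$. We do not know whether an exponential separation can occur below that threshold, or on a fixed lattice such as the triangular one.

## References

Bušić, A., Mairesse, J. and Marcovici, I. (2013). Probabilistic cellular automata, invariant measures, and perfect sampling. *Advances in Applied Probability* **45**, 960–980.

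Dobrow, R. P. and Fill, J. A. (2003). Speeding up the FMMR perfect sampling algorithm: a case study revisited. *Random Structures and Algorithms* **23**, 434–452.

Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Annals of Applied Probability* **8**, 131–162.

Fill, J. A., Machida, M., Murdoch, D. J. and Rosenthal, J. S. (2000). Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures and Algorithms* **17**, 290–316.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society* **195**, no. 910.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. Preprint.

Häggström, O. and Nelander, K. (1998). Exact sampling from anti-monotone systems. *Statistica Neerlandica* **52**, 360–380.

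Häggström, O. and Steif, J. E. (2000). Propp–Wilson algorithms and finitary codings for high noise Markov random fields. *Combinatorics, Probability and Computing* **9**, 425–439.

He, B., De Sa, C., Mitliagkas, I. and Ré, C. (2016). Scan order in Gibbs sampling: models in which it matters and bounds on how much. *Advances in Neural Information Processing Systems* **29**.

Kendall, W. S. (1998). Perfect simulation for the area-interaction point process. In L. Accardi and C. C. Heyde, editors, *Probability Towards 2000*, 218–234. Springer, New York.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

Møller, J. (1999). Perfect simulation of conditionally specified models. *Journal of the Royal Statistical Society* **B 61**, 251–264.

Møller, J. and Schladitz, K. (1998). Extensions of Fill's algorithm for perfect simulation. Preprint, MaPhySto, Aalborg University.

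Péron, L. and Budzynski, L. (2026). Perfect sampling of Ising spin glasses with bounding chains. Preprint, arXiv:2610.37300.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms* **9**, 223–252.
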